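\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}

\title{Compressed Deep Linear Networks Outpace Wide Ones at All Times,\\ without Assuming Incremental Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A narrow deep linear network with spectral initialization is observed to fit a low-rank matrix faster than a wide network with orthogonal initialization. Kwon, Zhang, Song, Balzano and Qu proved that its recovery error is never larger under gradient flow, assuming that the wide network learns incrementally and aligns exactly with the target. That assumption has probability zero under random initialization. We prove the comparison with no assumption on the trajectory. For depth two, it holds for every orthogonal initialization. For each depth $L\ge3$ and small random orthogonal initialization, it holds with probability exponentially close to one in two regimes. The first allows rank up to order $\sqrt d$ and bounded condition number, and covers every unitarily invariant norm. The second allows fixed rank and an arbitrary spectrum. There we also find the width at which the comparison breaks down, and the exact speed-up: the wide network needs $\chi_L$ times as long to fit each singular value, where $\chi_L$ is an explicit constant and $\chi_3\approx1.1997$ solves $\chi=\coth\chi$.
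\end{abstract}

\section{Introduction}

Deep linear networks (DLNs) are biased toward low-rank solutions \cite{achl}, which makes them useful for matrix recovery. They are also expensive, since a width-$d$ network trains $Ld^2$ parameters to fit a matrix of rank $r\ll d$. Kwon et al.\ \cite{kwon} proposed to shrink the hidden width to some $\hat r\ge r$ and to initialize the outer layers spectrally. Their main theorem \cite[Theorem 2]{kwon} says that, in deep matrix factorization, this costs nothing: the compressed network is at least as accurate as the wide one at every time.

That theorem is conditional. It assumes that the wide network fits one component at a time, and that its singular vectors coincide with those of the target after a finite time. As we show in Proposition~\ref{prop:rigid}, this happens only if the wide network is already aligned with the target at initialization. The case of interest, where the initialization is chosen without knowledge of the target, is therefore not covered. Its difficulty is that the singular vectors rotate. A small singular value may then be driven by a large component of the target, and get ahead of its compressed counterpart.

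We control this rotation directly, and reach the following conclusion.
\begin{tcolorbox}
\centering\emph{For low-rank targets and small random orthogonal initialization, the compressed DLN stays ahead of the wide DLN at all times, with high probability and at every depth.}
\end{tcolorbox}
Our contributions are as follows.
\begin{itemize}
\item \textbf{Comparison without Trajectory Assumptions.} We replace incremental learning by a condition at time zero, which a random initialization meets with high probability. Repeated singular values are allowed, and the conclusion extends to all unitarily invariant norms (Theorem~\ref{thm:main}).
\item \textbf{Arbitrary Spectra and the Sharp Width.} At fixed rank, the comparison holds uniformly over all targets, however ill-conditioned. We identify the threshold for $\hat r$ beyond which it fails (Theorem~\ref{thm:sharp}).
\item \textbf{The Exact Speed-Up.} At fixed rank, the ratio of the fitting times of the two networks tends to a constant that depends only on the depth (Theorem~\ref{thm:sharp}).
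\end{itemize}

\paragraph{Notation and Organization.} We write $\sigma_k(\cdot)$ and $\lambda_k(\cdot)$ for the $k$-th largest singular value and eigenvalue, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Section~\ref{sec:setup} defines the two networks. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} discusses their limits and related work.

\section{Wide and Compressed Networks}\label{sec:setup}

\subsection{Problem Setup}
The target is $M=U_*\Sigma V_*^\top\in\mathbb R^{d\times d}$, where $\Sigma=\diag(m_1,\dots,m_r)$, $m_1\ge\dots\ge m_r>0$ and $d\ge2r$. Its condition number is $\kappa=m_1/m_r$. Both networks have depth $L\ge2$ and follow gradient flow on
\[
\tfrac12\|W_L\cdots W_1-M\|_F^2 .
\]
The wide network has $d\times d$ layers with $W_l(0)=\epsilon Q_l$, where each $Q_l$ is orthogonal. We denote its product by $W(t)$. Its initial overlap with the target, and our small parameter, are
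\[
K=U_*^\top Q_L\cdots Q_1V_*\in\mathbb R^{r\times r},\qquad \delta=\|K\|_F+\epsilon^L/m_r .
\]

\subsection{Spectral Compression}
Let $r\le\hat r\le d$, and extend $U_*,V_*$ to matrices $U_{\hat r},V_{\hat r}$ with $\hat r$ orthonormal columns. The compressed network of \cite{kwon} starts from the layers $\epsilon U_{\hat r},\epsilon I_{\hat r},\dots,\epsilon I_{\hat r},\epsilon V_{\hat r}^\top$. Its dynamics decouple, and its product is
\[
\widetilde W(t)=U_{\hat r}\diag(s_1,\dots,s_r,s_0,\dots,s_0)V_{\hat r}^\top,\qquad
\dot s_k=Ls_k^{2-2/L}(m_k-s_k),\quad s_k(0)=\epsilon^L,
\]
with $m_0=0$. For $L\ge3$ and small $\epsilon$, the value $s_k$ rises sharply near the time
\[
T_k=\frac1{(L-2)\,m_k\,\epsilon^{L-2}} .
\]

\section{Theoretical Results}\label{sec:results}

\subsection{The Scope of the Incremental Learning Assumption}
The hypothesis of \cite[Theorem 2]{kwon} is their Assumption 1 with $c_{\rm vec}=0$. It requires, in particular, that the top $r$ singular vectors of $W(t)$ equal those of $M$ for all large $t$.

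\begin{proposition}\label{prop:rigid}
This hypothesis implies $K=I_r$. If $K=I_r$, then
$\|W(t)-M\|_F^2-\|\widetilde W(t)-M\|_F^2=(d-\hat r)s_0(t)^2$ for all $t\ge0$.
\end{proposition}

A random initialization lies at the other extreme, with $\|K\|_F\approx r/\sqrt d$. In two cases the overlap does not matter at all.

\begin{proposition}\label{prop:easy}
Suppose that $L=2$ or $\kappa=1$. Let $\epsilon^L\le m_r$ and $r\le\hat r\le d-r$. Then, for every orthogonal initialization and every unitarily invariant norm $N$,
\begin{equation}\label{eq:dom}
N\big(\widetilde W(t)-M\big)\le N\big(W(t)-M\big)\qquad\text{for all }t\ge0 .
\end{equation}
\end{proposition}

\subsection{The Benefits of Compression at Every Depth}
Our main result treats deep networks with general targets.

\begin{theorem}\label{thm:main}
For each $L\ge3$ there is a constant $C_0$, depending only on $L$, with the following property. If $\delta\le e^{-C_0\kappa}$ and $r\le\hat r\le d-2r$, then \eqref{eq:dom} holds for every unitarily invariant norm $N$.
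\end{theorem}

\paragraph{Remarks.} All proofs are in Appendix~\ref{app}. The threshold for $\delta$ does not depend on $r$, on $d$, or on gaps in the spectrum. As in \cite{kwon}, we compare $\sigma_k(W)$ with $s_k$. Without alignment, however, the equation for $\sigma_k(W)$ cannot be compared directly with that for $s_k$. We follow instead the $k$-th eigenvalue of a time-dependent combination of the layer Gram matrices and the target. The rotation of the singular vectors then drops out, up to a small error caused by asymmetry.

\subsection{The Exact Speed-Up and the Admissible Widths}
For $L\ge3$, let $\chi_L>1$ be the unique solution of
\begin{equation}\label{eq:chi}
\mathrm{p.v.}\int_0^{\chi_L}\frac{du}{u^{-2/(L-2)}-1}=0,
\end{equation}
and put $\theta_L=\chi_L^{-2L/(L-2)}\in(0,1)$.

\begin{theorem}\label{thm:sharp}
Fix $L\ge3$, $r\ge1$ and $\eta\in(0,1)$. There is $\delta_0=\delta_0(L,r,\eta)>0$ such that the following hold for every $d\ge2r$ and every target of rank $r$, whenever $\delta\le\delta_0$.
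\begin{enumerate}
\item[(a)] If $r\le\hat r<d-(1-\theta_L)r$, then $\|\widetilde W(t)-M\|_F<\|W(t)-M\|_F$ for all $t\ge0$.
\item[(b)] For each $1\le k\le r$,
\begin{align*}
\sigma_k(W(t))&\le\eta m_k&&\text{for }t\le(1-\eta)\chi_LT_k,\\
|\sigma_k(W(t))-m_k|&\le\eta m_k&&\text{for }t\ge(1+\eta)\chi_LT_k .
\end{align*}
The same holds for $\widetilde W$ with $1$ in place of $\chi_L$.
\item[(c)] If $\hat r>d-(1-\theta_L)r$, and $\delta$ is also small enough in terms of $\kappa$, then the inequality in (a) is reversed at $t=3\chi_LT_r$.
\end{enumerate}
\end{theorem}

\paragraph{Remarks.} Equation \eqref{eq:chi} gives $\chi_3=\coth\chi_3\approx1.1997$, $\theta_3\approx0.335$, and $\chi_4=1+e^{-\chi_4}\approx1.2785$. These factors measure gradient flow time, so they come on top of the lower cost of each compressed update. Under the hypothesis of \cite{kwon}, even $\hat r=d$ is allowed. Part (c) shows that this is false for a random initialization, because the wide network shrinks $r$ of its residual singular values while it aligns.

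\begin{corollary}\label{cor:haar}
Let the $Q_l$ be independent Haar-distributed orthogonal matrices. Let $\delta_*\le1$ be a threshold for $\delta$ in Theorem~\ref{thm:main} or Theorem~\ref{thm:sharp}. If $d\ge16r^2/\delta_*^2$ and $\epsilon^L\le\delta_*m_r/2$, then the corresponding conclusion holds with probability at least $1-e^{-cd\delta_*^2}$, where $c>0$ is an absolute constant.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}
We proved that spectral compression lowers the recovery error throughout training, starting from conditions on the initialization alone. Several questions remain. For $L\ge3$ and $\kappa>1$, we do not know whether the comparison holds for \emph{every} orthogonal initialization. The threshold in Theorem~\ref{thm:main} is exponential in $\kappa$, and the one in Theorem~\ref{thm:sharp} is not explicit. Like \cite[Theorem 2]{kwon}, our results concern gradient flow with a fully observed target. We close with the related literature.

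\paragraph{Compression of Deep Linear Networks.} The closest work is \cite{kwon}, from which we take the method and the question. Yaras et al.\ \cite{law,yaras} proved that an orthogonally initialized DLN evolves nontrivially only in a $2r$-dimensional block, and we use this reduction. Their compressed network reproduces the wide trajectory, whereas the spectral one follows a different and faster trajectory.

\paragraph{Incremental Learning and Escape Times.} The decoupled dynamics of aligned networks are well understood \cite{saxe,gissin,chou}. Li et al.\ \cite{li} relate small initialization to greedy low-rank learning. For two layers, the closed-form solution of Fukumizu \cite{fuku} covers unaligned initializations. The case $L=2$ of Proposition~\ref{prop:easy} is a short consequence of it, and Martin et al.\ \cite{martin} use it to obtain two-layer fitting times. For deep networks with scalar output, Watanabe et al.\ \cite{wata} determine the order of the escape time. We know of no earlier derivation of $\chi_L$.

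\paragraph{Alignment and Asymmetry.} The equations for the product, its singular values and its singular vectors are due to Arora et al.\ \cite{ach,achl}. Treating a factorization as a symmetric one plus a small error follows Ye and Du \cite{ye}; see also Luo et al.\ \cite{luo} for four layers. Lemma~\ref{lem:kyfan} is an analogue of the sorting property of Toda and double-bracket flows \cite{brockett}.

\appendix
\section{Deferred Proofs}\label{app}

\subsection{Common Notation and Reductions}

\paragraph{Scaling.} Replacing $(W_l,M,t)$ by $(W_l/\epsilon,\,M/\epsilon^L,\,\epsilon^{2L-2}t)$, we take $\epsilon=1$. Put $p=L/2$ and $q=p-1$. Then $m_r\ge1/\delta$ and, for $L\ge3$, $T_k=1/(2qm_k)$.

\paragraph{The Active Block.} The layers are balanced: $W_{l+1}^\top W_{l+1}=W_lW_l^\top$. By \cite[Theorem 1]{ach}, their product satisfies
\[
\dot W=\sum_{\nu=0}^{L-1}(WW^\top)^{\nu/L}(M-W)(W^\top W)^{(L-1-\nu)/L}.
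\]
The solution is bounded, since the loss decreases, and it is analytic in $t$. It stays invertible because $\frac{d}{dt}\log|\det W|$ is bounded. The vector field is smooth on invertible matrices, so solutions are unique.

By the CS decomposition, there are orthonormal bases extending $U_*$ and $V_*$ in which $M=\diag(\Sigma,0)$ and
\[
W(0)=\begin{pmatrix}K&(I-KK^\top)^{1/2}\\(I-K^\top K)^{1/2}&-K^\top\end{pmatrix}\oplus I_{d-2r}.
\]
The splitting persists, and the second block equals $s_0(t)I_{d-2r}$ (cf.\ \cite{law,yaras}). Except in the proof of Proposition~\ref{prop:rigid}, \emph{$W$ and $M$ now denote the leading $2r\times2r$ blocks}.

\paragraph{Symmetric Dilation.} Set
\[
X=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},\qquad
H=\begin{pmatrix}0&M\\M&0\end{pmatrix},\qquad A=|X|^{1/p}.
\]
Then $\dot X=\cF_X[H-X]$, where $\cF_X[G]=\sum_{\nu=0}^{L-1}|X|^{\nu/p}G|X|^{(L-1-\nu)/p}$.

Let $w_1\ge\dots\ge w_{4r}$ be the eigenvalues of $X$, so that $w_i=\sigma_i(W)=-w_{4r+1-i}$ for $i\le2r$. Let $z_i$ be orthonormal eigenvectors, and put
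\[
a_i=|w_i|^{1/p},\qquad h_{il}=z_i^\top Hz_l,\qquad \rho_i^2=\sum_{l\ne i}h_{il}^2 .
\]
By Rellich's theorem \cite{kato}, the eigenpairs can be taken analytic in $t$, apart from relabelling at a discrete set of times. We use right-continuous labels. Writing the flow in this basis gives
\begin{equation}\label{eq:dyn}
\dot w_i=L|w_i|^{2-2/L}(h_{ii}-w_i),\qquad z_l^\top\dot z_i=R_{il}h_{il}\ \ (w_i\ne w_l),\qquad \dot A=HX+XH-2X^2,
\end{equation}
where $R_{il}=(w_i-w_l)^{-1}\sum_\nu a_i^\nu a_l^{L-1-\nu}$. Thus $R_{il}=-R_{li}$ has the sign of $w_i-w_l$, and
\begin{equation}\label{eq:R}
\tfrac12\max(a_i,a_l)^q\le|R_{il}|\le L\max(a_i,a_l)^q\,\frac{\max(|w_i|,|w_l|)}{|w_i-w_l|}.
\end{equation}

\paragraph{Two Matrix Inequalities.} We use two standard facts \cite{bhatia}. First, for symmetric matrices,
\begin{equation}\label{eq:lip}
\|f(Y)-f(Y')\|_F\le\mathrm{Lip}(f)\,\|Y-Y'\|_F .
\end{equation}
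Second, by Mirsky's theorem, the singular values of any difference $Y-Y'$ weakly majorize the numbers $|\sigma_i(Y)-\sigma_i(Y')|$. Hence the singular values of the full $d\times d$ error of the wide network weakly majorize the list
\begin{equation}\label{eq:list}
|m_1-w_1|,\ \dots,\ |m_r-w_r|,\quad\text{and $d-2r$ copies of }s_0 .
\end{equation}
Those of the compressed error are $m_k-s_k\ge0$ for $1\le k\le r$, together with $\hat r-r$ copies of $s_0$ and zeros. To prove \eqref{eq:dom}, it suffices to bound the nonzero ones by distinct entries of \eqref{eq:list}.

\subsection{Proofs of the Propositions and the Corollary}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Let $u_i^*,v_i^*$ be the columns of $U_*,V_*$. For large $t$, the vector $W(t)v_i^*$ is a positive multiple of $u_i^*$. By analyticity it is a multiple of $u_i^*$ for all $t$. The coefficient never vanishes, since $W(t)$ is invertible. Hence $W(0)v_i^*=u_i^*$, that is, $K=I_r$. When $K=I_r$, we have $W(t)=\diag(s_1,\dots,s_r,s_0,\dots,s_0)$ in suitable bases extending $U_*,V_*$. This gives the identity.
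\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
Since $\hat r-r\le d-2r$, it suffices to show $w_k\le s_k$ for $1\le k\le r$. If $\kappa=1$, this follows from \eqref{eq:dyn} and $h_{kk}\le m_1=m_k$.

If $L=2$, then $Y=A+X\succeq0$ satisfies $\dot Y=HY+YH-Y^2$, with $Y(0)\preceq2I$ and $\lambda_k(Y)=2w_k$. For a positive definite initial value $Y_0$, the solution is \cite{fuku}
\[
e^{tH}\Big(Y_0^{-1}+\int_0^te^{2sH}ds\Big)^{-1}e^{tH}.
\]
This is monotone in $Y_0$, and monotonicity extends by continuity to $Y_0\succeq0$. The solution started at $2I$ has $k$-th eigenvalue $2s_k$, so $w_k\le s_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:haar}]
The product $Q_L\cdots Q_1$ is Haar distributed, so $\mathbb E\|K\|_F^2=r^2/d$. The law of $K$ is the same under Haar measure on $SO(d)$, where $\|K\|_F$ is a $1$-Lipschitz function. Concentration on $SO(d)$ \cite{meckes} gives $\mathbb P(\|K\|_F>r/\sqrt d+x)\le e^{-c'dx^2}$ with $c'>0$ absolute. Take $x=\delta_*/4$.
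\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Notation.} The constants $C$ depend only on $L$. We choose $C_0$ last, so any quantity $e^{C\kappa}\delta$ may be assumed small. For a small constant $c_0=c_0(L)>0$, put
\[
t_\circ=\frac{c_0}{\kappa m_1}\le T_1,\qquad g=m_rt_\circ=\frac{c_0}{\kappa^2},\qquad \zeta=\frac{t_\circ}{48T_r}=\frac{qg}{24}\le\frac14 .
\]

\paragraph{Roadmap of Proof.} We will show that, for each $1\le k\le r$,
\begin{equation}\label{eq:goal}
w_k(t)\le s_k(t)\qquad\text{for }0\le t\le T_k+t_\circ/16 .
\end{equation}
Later times satisfy $t\ge(1+3\zeta)T_k$, and then Lemma~\ref{lem:scalar}(b) gives $m_k-s_k\le s_0$. So each $m_k-s_k$ is always at most $|m_k-w_k|$ or at most $s_0$. As $\hat r\le d-2r$, the theorem follows from \eqref{eq:list}.

To prove \eqref{eq:goal}, we first show that the wide network falls behind on $[0,t_\circ]$. We then show that its dynamics remain nearly symmetric, and finally that it cannot make up the delay.

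\paragraph{Step 1: The Initial Delay.} Let $X^0(t)$ be the solution with $K=0$, and let $X_\circ=X^0(0)$. Then $\|X(0)-X_\circ\|_F\le C\delta$. For $t\le t_\circ$ we have $\|X(t)-X(0)\|\le Cm_1t$, so all $|w_i|$ lie in $[1/2,2]$. Integrating the equation for $A$ gives
\begin{equation}\label{eq:taylor}
\|A(t)-I-t(HX_\circ+X_\circ H)\|\le Ct\,(m_1\delta+m_1^2t+1)\le m_rt/4 .
\end{equation}
The matrix $HX_\circ+X_\circ H$ consists of two diagonal copies of $\left(\begin{smallmatrix}0&\Sigma\\\Sigma&0\end{smallmatrix}\right)$. By Weyl's inequality, for $t\le t_\circ$ and $k\le r$,
\begin{equation}\label{eq:early}
a_k(t)\le1+\tfrac54m_kt,\qquad a_r(t_\circ)\ge1+\tfrac34g,\qquad a_{r+1}(t_\circ)\le1-\tfrac34g .
\end{equation}
Lemma~\ref{lem:scalar}(a) gives $s_k^{1/p}\ge1+2(1-\zeta)m_kt$ on this interval. This proves \eqref{eq:goal} for $t\le t_\circ$.

Let $\cI=\{1,\dots,r\}\cup\{2r+1,\dots,3r\}$, and let $\Pi$ project onto the $z_i$ with $i\in\cI$. Thus $\Pi$ takes the $r$ large singular values with a plus sign and the $r$ small ones with a minus sign.

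When $K=0$, the matrix $W$ is symmetric, with $r$ positive and $r$ negative eigenvalues. The negative ones increase, by \eqref{eq:dyn} and $M\succeq0$, so they have modulus at most $1$. By \eqref{eq:early}, $\Pi(t_\circ)$ is then the projector $\Pi_\circ$ onto $\{(x,x):x\in\mathbb R^{2r}\}$.

For general $K$, \eqref{eq:lip} shows that the vector field is $Cm_1$-Lipschitz in Frobenius norm in the region visited. Hence $\|X(t_\circ)-X^0(t_\circ)\|_F\le C\delta$. Both matrices have the gap \eqref{eq:early}, so a second use of \eqref{eq:lip} gives
\begin{equation}\label{eq:proj}
\|\Pi(t_\circ)-\Pi_\circ\|_F\le C\delta/g .
\end{equation}

\paragraph{Step 2: The Asymmetry Stays Small.} Write $H=H_+-H_-$, where $H_+=\Pi_\circ H\succeq0$ and $H_-\succeq0$. Define
\[
\cE=\tr H_+(I-\Pi)+\tr H_-\Pi,\qquad \Omega=(I-\Pi)H\Pi,\qquad
\cD=\sum_{i\in\cI,\,l\notin\cI}(1+a_i^q+a_l^q)h_{il}^2 .
\]
From the definitions,
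\begin{equation}\label{eq:Efacts}
\|\Omega\|_F^2\le2m_1\cE,\qquad \Pi H\Pi\succeq-\cE I,\qquad (I-\Pi)H(I-\Pi)\preceq\cE I .
\end{equation}
By \eqref{eq:proj}, $\cE(t_\circ)\le Cm_1\delta^2/g^2$.

Consider the maximal interval in $[t_\circ,2T_r]$, starting at $t_\circ$, on which $a_r\ge1+g/2$ and $a_{r+1}\le1-g/2$. Since $\cE=\tr H_+-\tr H\Pi$, we have there
\[
\dot\cE=-2\sum_{i\in\cI,\,l\notin\cI}R_{il}h_{il}^2 .
\]
A coefficient $R_{il}$ in this sum is negative only when $r<l\le2r<i\le3r$. In that case $w_i,w_l$ have opposite signs and $a_i,a_l\le1$, so $|R_{il}|\le L$. In every other case $\max(a_i,a_l)\ge1$, and \eqref{eq:R} gives $R_{il}\ge(1+a_i^q+a_l^q)/6$. Hence
\[
\dot\cE+\cD/3\le(2L+1)\|\Omega\|_F^2\le Cm_1\cE .
\]
Since $m_1T_r\le C\kappa$, Gr\"onwall's inequality yields
\begin{equation}\label{eq:small}
\cE\le m_1\omega,\qquad\|\Omega\|_F^2\le m_1^2\omega,\qquad\int\cD\,dt\le m_1\omega,\qquad\text{where }\omega=e^{C\kappa}\delta^2 .
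\end{equation}
By \eqref{eq:dyn} and \eqref{eq:Efacts}, $\dot a_{r+1}\le2\cE$, and $\dot a_r\ge-C(\cE+1)$ whenever $a_r\le2$. So these two values move toward $1$ by at most $C(\kappa\omega+\delta)<g/4$ from the bounds in \eqref{eq:early}. The maximal interval is therefore all of $[t_\circ,2T_r]$.

Choose an orthonormal frame $Z(t)$ of the range of $\Pi$ with $Z^\top\dot Z=0$, by solving $\dot Z=\dot\Pi Z$ \cite{kato}. Put $\hat X=Z^\top XZ$, $\hat A=Z^\top AZ$ and $S=Z^\top HZ$. Then $\lambda_k(\hat A)=a_k$ for $k\le r$, and
\begin{equation}\label{eq:hatA}
\tfrac{d}{dt}\hat A=S\hat X+\hat XS-2\hat X^2,\qquad \hat X\succeq-I .
\end{equation}
For a unit vector $\xi$, write $\xi_i=z_i^\top Z\xi$ and $\langle\phi(w,a)\rangle=\sum_{i\in\cI}\xi_i^2\phi(w_i,a_i)$. The gap and \eqref{eq:R} give $|R_{il}|\le(C/g)(1+a_i^q+a_l^q)$ for $i\in\cI$, $l\notin\cI$. By Cauchy--Schwarz,
\begin{align}
\xi^\top\dot S\xi&=2\sum_{l\notin\cI}\Big(\sum_{i\in\cI}R_{il}h_{il}\xi_i\Big)\Big(\sum_{i\in\cI}h_{il}\xi_i\Big)\notag\\
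&\le\frac Cg\Big(\cD+\cD^{1/2}\|\Omega\|_F\langle a^q\rangle^{1/2}\Big)
\le\frac Cg\Big(\cD+\|\Omega\|_F^2\langle a^q\rangle\Big).\label{eq:Sdot}
\end{align}

\paragraph{Step 3: The Delay Persists.} Fix $k\le r$, write $m=m_k$, and fix $T\in[t_\circ,T_k+t_\circ/16]$. Define
\[
\bar a(t)=\Big(1-\frac{t-t_\circ/4}{T_k}\Big)^{-1/q},\qquad T'=T+\frac{g}{32m\,\bar a(T)^p},
\]
\[
\gamma(t)=2\bar a(t)^p(T'-t),\qquad \alpha(t)=\bar a(t)+m\gamma(t).
\]
Note that $T'\le T_k+t_\circ/4$. On $[t_\circ,T]$ we have
\begin{equation}\label{eq:barrier}
\dot{\bar a}=2m\bar a^p,\qquad\dot\gamma=2pm\gamma\bar a^q-2\bar a^p,\qquad 0<qm\gamma\le\bar a,\qquad 1\le\bar a\le C\kappa^C .
\end{equation}
In particular $m_1\gamma\le C\kappa^C$. We track
\[
u(t)=\lambda_k(\hat A+\gamma S)-\alpha .
\]

At $t=t_\circ$, the compression of $I+t_\circ(HX_\circ+X_\circ H)+\gamma H$ to the range of $\Pi_\circ$ is
$I+\left(\begin{smallmatrix}\gamma\Sigma&t_\circ\Sigma\\t_\circ\Sigma&0\end{smallmatrix}\right)$.
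Its $k$-th eigenvalue is at most $1+m(\gamma+t_\circ)$. By \eqref{eq:taylor} and \eqref{eq:proj},
\[
\lambda_k(\hat A+\gamma S)\le1+m(\gamma+t_\circ)+\frac g4+\frac{C(1+m_1\gamma)\delta}{g}\le1+\tfrac32mt_\circ+m\gamma .
\]
Since $\bar a(t_\circ)\ge1+\frac32mt_\circ$, we get $u(t_\circ)\le0$.

The function $u$ is continuous and piecewise analytic. Off a discrete set, $\dot u=\xi^\top\frac d{dt}(\hat A+\gamma S)\xi-\dot\alpha$, where $\xi$ is a unit eigenvector:
\[
\gamma S\xi=(\alpha+u-\hat A)\xi .
\]
We use this relation to eliminate $S\xi$, and we discard the term $-2\hat X^2$ in \eqref{eq:hatA}. The result is
\begin{equation}\label{eq:udot}
\gamma\dot u\le-2\langle G\rangle+u\,\langle2w+\dot\gamma\rangle+\gamma^2\xi^\top\dot S\xi,
\qquad 2G=\gamma\dot{\bar a}+\dot\gamma(a-\bar a)-2(\alpha-a)w .
\end{equation}
For $f(a)=(\alpha-a)a^p$, the first two identities in \eqref{eq:barrier} say that $\gamma\dot{\bar a}=2f(\bar a)$ and $\dot\gamma=2f'(\bar a)$. Also $q\alpha\le p\bar a$. So Lemma~\ref{lem:tangent} applies: $G\ge0$ on the spectrum of $\hat X$, and $G\ge a^{p+1}/2$ when $a\ge C\bar a$. As $|\dot\gamma|\le C\bar a^p$, it follows that
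\[
2w+\dot\gamma\le C\bar a^p+G,\qquad a^q\le C\bar a^q+G .
\]
Insert these bounds and \eqref{eq:Sdot} into \eqref{eq:udot}. By \eqref{eq:small}, $C\gamma^2\|\Omega\|_F^2/g\le1$. Hence, whenever $0\le u\le1$, the coefficient of $\langle G\rangle$ is nonpositive and
\[
\dot u\le\frac{Cu}{T'-t}+\frac{C\gamma}{g}\big(\cD+\bar a^q\|\Omega\|_F^2\big).
\]
The last term has integral at most $C\kappa^C\omega$, and $T'/(T'-T)\le C\kappa^C$. Gr\"onwall's inequality gives $u\le C\kappa^C\omega\le g/16$ on $[t_\circ,T]$.

Finally, $m\gamma(T)=g/16$ and $S\succeq-\cE I\succeq-mI$. Therefore
\[
a_k(T)\le\bar a(T)+\tfrac3{16}g\le\bar a(T+t_\circ/8)\le\big(1-(1-\zeta)T/T_k\big)_+^{-1/q}.
\]
The second inequality uses $\dot{\bar a}\ge2m$, and the third uses $\zeta T\le t_\circ/8$. We also have $w_k(T)\le C\kappa^C\le\zeta m$. Lemma~\ref{lem:scalar}(a) now gives $w_k(T)\le s_k(T)$, which proves \eqref{eq:goal}. \qed

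\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph{Notation.} If the theorem failed, there would be a sequence of counterexamples with $\delta\to0$, and with $\kappa$ bounded in the case of (c). Along it, $K\to0$ and $m_r\to\infty$. All limits refer to this sequence, and the constants $c,C$ are uniform along it. Passing to a subsequence, we assume that every ratio $m_{j+1}/m_j$ converges. Put $m_{r+1}=0$. Call $j\le r$ a \emph{cut} if $j=0$ or $\lim m_{j+1}/m_j<1$.

For a cut $j$, let $\Pi_j$ project onto $z_1,\dots,z_j$, and let $P_j$ project onto the top $j$ eigenvectors of $H$. With $J=\diag(I_{2r},-I_{2r})$, we have $JXJ=-X$ and $JHJ=-H$. In this subsection we put
\[
\Pi=I-\Pi_j-J\Pi_jJ,\qquad P=I-P_j-JP_jJ,\qquad X^{(j)}=\Pi X\Pi,\qquad\Lambda_j=\sum_{i\le j}\frac{a_i^q\rho_i^2}{m_i}.
\]
Thus $X^{(j)}$ is the dilation of the matrix $W^{(j)}$ obtained by deleting the top $j$ singular components of $W$. Let $\Delta_j$ be as in Lemma~\ref{lem:kyfan}, and let $B,\mathsf a,\mathsf b,\psi,\mathsf b_*,\tau_*$ be as in Lemma~\ref{lem:model}. Let $X_j^*(t)$ be the dilation of
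\[
\bigoplus_{k\le j}\diag(0,-\mathsf b_*^p)\ \oplus\bigoplus_{j<k\le r}B(m_kt),
\]
where the $k$-th block acts on the coordinates $k$ and $r+k$.

\paragraph{Roadmap of Proof.} By induction over the cuts, we show that fitted components remain aligned with the target, and that the remaining part $X^{(j)}$ follows $X_j^*$. The three claims are then read off from this description.

\paragraph{Base Case.} For $j=0$, take $t_0=0$. Then $X(0)-X_0^*(0)\to0$, $\Pi=P=I$, and $\Delta_0=\Lambda_0=0$.

\paragraph{Inductive Hypothesis.} For a cut $j>0$, there is a time $t_j$ with the following properties.
\begin{enumerate}
\item[(H1)] $m_jt_j\to\tau_*$ and $X^{(j)}(t_j)-X_j^*(t_j)\to0$.
\item[(H2)] Uniformly in $t\ge t_j$, we have $\Delta_j=o(m_j)$, and $h_{ii}/m_i\to1$ and $w_i\to\infty$ for $i\le j$.
\item[(H3)] $\int_{t_j}^\infty\Lambda_j\,dt\to0$.
\end{enumerate}
These imply that, uniformly in $t\ge t_j$,
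\begin{equation}\label{eq:conseq}
\|\Pi-P\|\to0,\qquad\|\Pi(I-P)H\Pi\|\le C\Delta_j,\qquad\Delta_j\le C\sum_{i\le j}\rho_i^2/m_i\le C\Lambda_j .
\end{equation}
To see this, let $i\le j$, and let $\lambda$ be an eigenvalue of $H$ outside the top $j$. Then $h_{ii}-\lambda\ge c(m_i+|\lambda|)$. Since $\rho_i=\|(H-h_{ii})z_i\|$, we obtain
\begin{equation}\label{eq:angle}
\|(I-P_j)z_i\|\le C\rho_i/m_i,\qquad z_i^\top(I-P_j)|H|z_i\le C\rho_i^2/m_i .
\end{equation}
Let $y_k$ be the $k$-th eigenvector of $H$, with $k\le j$, and let $j_k$ be the first cut that is at least $k$. Applying \eqref{eq:angle} at $j_k$ gives
\[
\|(I-\Pi_j)y_k\|^2\le\tr P_{j_k}(I-\Pi_{j_k})=\tr(I-P_{j_k})\Pi_{j_k}\le C\sum_{i\le j_k}\rho_i^2/m_i^2 .
\]
Here $m_k\le2m_i$ for all $i\le j_k$. So $\Gamma=\tr P_jH(I-\Pi_j)$ is at most $C\sum_{i\le j}\rho_i^2/m_i$. The identity $\Delta_j=\Gamma-\tr(I-P_j)H\Pi_j$ and \eqref{eq:angle} now give the third claim in \eqref{eq:conseq}. The same identity gives
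\[
\Delta_j\ge\tr P_j(H-m_{j+1})(I-\Pi_j)\ge c\,\Gamma .
\]
The first two claims follow, since $\Gamma\ge m_j\|P_j(I-\Pi_j)\|_F^2$ and $\|\Pi(I-P)H\Pi\|\le2\Gamma$.

\paragraph{Inductive Step (Unfitted Components).} Let $j<r$ be a cut, let $j'$ be the next cut, and put $\mu=m_{j+1}$. Consider times $t\ge t_j$ up to which $X^{(j)}$ stays bounded. Then $w_j\ge2w_{j+1}$ if $j>0$, so $\Pi$ is smooth and
\[
\tfrac d{dt}X^{(j)}=\cF_{X^{(j)}}\big[\Pi H\Pi-X^{(j)}\big]+\dot\Pi X^{(j)}+X^{(j)}\dot\Pi .
\]
By \eqref{eq:dyn}, \eqref{eq:R} and \eqref{eq:angle},
\[
\|P\dot\Pi\Pi\|\le C\sum_{i\le j}\|Pz_i\|\,a_i^q\rho_i\le C\Lambda_j .
\]
Put $Y=PX^{(j)}P$. By \eqref{eq:conseq}, $Y=X^{(j)}+o(1)$ and $\Pi H\Pi=PH+o(\mu)+O(\Lambda_j)$. The map $\cF$ is uniformly continuous on bounded sets, and $\|PH\|=\mu\to\infty$. Therefore
\[
\dot Y=\cF_Y[PH]+o(\mu)+O(\Lambda_j).
\]
The reference $X_j^*$ solves the same equation without the error terms. Fix $\tau<\tau_*$. For $\mu t\le\tau$, the reference is bounded and uniformly invertible on the range of $P$. So the vector field is $O(\mu)$-Lipschitz in a fixed neighborhood of it on that space. By (H1), (H3) and Gr\"onwall's inequality, $Y$ stays in this neighborhood, and $X^{(j)}-X_j^*\to0$ uniformly on $[t_j,\tau/\mu]$.

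Now let $\tau\uparrow\tau_*$ slowly enough along the sequence, and put $t_{j'}=\tau/\mu$. We obtain
\begin{equation}\label{eq:track}
\sup_{t_j\le t\le t_{j'}}\|X^{(j)}-X_j^*\|\to0,\qquad\sup_{t_j\le t\le t_{j'}}\|X^{(j)}\|=o(\mu).
\end{equation}

\paragraph{Inductive Step (Newly Fitted Components).} For $j<k\le j'$, we have $m_kt_{j'}\to\tau_*$ from below. By Lemma~\ref{lem:model}, $X_j^*(t_{j'})$ has $j'-j$ eigenvalues tending to $+\infty$, with eigenvectors tending to $y_{j+1},\dots,y_{j'}$. Apart from these and their negatives, its eigenvalues are bounded. Apply \eqref{eq:lip} and \eqref{eq:track} with fixed Lipschitz cutoffs that separate the bounded eigenvalues from the others. This gives (H1) for $j'$. It also shows that, at time $t_{j'}$ and for $j<i\le j'$, we have $w_i\to\infty$, and $z_i$ is within $o(1)$ of the span of $y_{j+1},\dots,y_{j'}$. By \eqref{eq:conseq}, $h_{ii}=\mu+o(\mu)+O(\Delta_j)$ at that time.

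Since $j$ is a cut, $t_{j'}-t_j\ge c/\mu$. The function $\Delta_j$ is nonincreasing by Lemma~\ref{lem:kyfan}, so
\[
\Delta_j(t_{j'})\le C\mu\int_{t_j}^{t_{j'}}\Lambda_j\,dt=o(\mu).
\]
Hence $\Delta_i(t_{j'})=o(\mu)$ for $j\le i\le j'$, and this persists at all later times. For $j<i\le j'$ and $t\ge t_{j'}$, it follows that
\[
h_{ii}=m_i+\Delta_{i-1}-\Delta_i=(1+o(1))m_i .
\]
By \eqref{eq:dyn}, $w_i(t)\ge\min\{w_i(t_{j'}),m_i/2\}\to\infty$. This proves (H2) for $j'$. The integral bound in Lemma~\ref{lem:kyfan} proves (H3), which completes the induction.

\paragraph{Proof of (b).} Let $j<k\le j'$. For $m_kt\le(1-\eta)\tau_*$, applying \eqref{eq:track} at the cuts up to $j$ gives $w_k=\mathsf a(m_kt)^p+o(1)=O(1)$.

At time $t_{j'}$ we have $w_k\to\infty$ and $w_k=o(m_k)$. From then on,
\[
\dot w_k=Lw_k^{2-2/L}\big((1+o(1))m_k-w_k\big).
\]
So $w_k$ enters $[(1-\eta)m_k,(1+\eta)m_k]$ within time $O(w_k(t_{j'})^{2/L-1}/m_k)=o(T_k)$, and it never leaves. Finally, $\tau_*/m_k=\chi_LT_k$, and the other $d-2r$ singular values are at most $1$. This proves the claim for the wide network. The claim for $\widetilde W$ follows from Lemma~\ref{lem:scalar}.

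\paragraph{Proof of (a).} Put $n=\hat r-d+r$, $\ell=\|W-M\|_F^2$ and $\tilde\ell=\sum_{k=1}^r(m_k-s_k)^2$. The full squared error of the wide network exceeds that of the compressed network by
\begin{equation}\label{eq:diff}
\ell-\tilde\ell-ns_0^2 .
\end{equation}
We may take $n$ to be the largest integer below $\theta_Lr$. Fix $\tau_1\in(1/(2q),\tau_*)$. By (H1) and Lemma~\ref{lem:scalar}(b), $m_i-s_i=o(s_0)$ uniformly for $i\le j$ and $t\ge t_j$. There are three cases.

\emph{Case 1: $t\in[t_j,t_{j'}]$ and $\mu t\le\tau_1$.} Since $w_i^2-2w_ih_{ii}\ge-h_{ii}^2$,
\[
\ell\ge\sum_{i\le j}(m_i^2-h_{ii}^2)+\sum_{k>j}m_k^2-2\langle W^{(j)},M\rangle .
\]
By Ky Fan's inequality, $(h_{ii})_{i\le j}$ is weakly majorized by $(m_i)_{i\le j}$. All these numbers lie in $[m_j/2,\infty)$, where $x^2-m_jx$ is convex and increasing. So the first sum is at least $m_j\Delta_j$. By \eqref{eq:conseq} and \eqref{eq:track},
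\[
\langle W^{(j)},M\rangle=\sum_{k>j}m_kB_{11}(m_kt)+o(\mu)+O(\Delta_j).
\]
The term $m_j\Delta_j$ absorbs $O(\Delta_j)$, and therefore
\[
\ell\ge\sum_{k>j}\big(m_k^2-2m_kB_{11}(m_kt)\big)-o(\mu).
\]
Lemma~\ref{lem:scalar}(a) with $\zeta=m_k^{-1/2}$, together with $\mathsf a(\tau)^{-q}\ge1-2q\tau$, gives $s_k\ge\mathsf a(m_kt)^p-o(1)$ for $k>j$. Hence
\[
\tilde\ell\le\sum_{k>j}\big(m_k^2-2m_k\mathsf a(m_kt)^p\big)+o(\mu).
\]
On $[0,\tau_1]$ we have $\mathsf a^p-B_{11}=(\mathsf a^p+\mathsf b^p)\sin^2\psi\ge c$. So $\ell-\tilde\ell\ge c\mu\to\infty$.

\emph{Case 2: $t\in[t_j,t_{j'}]$ and $\mu t>\tau_1$.} Now also $m_{j+1}-s_{j+1}=o(1)$, so $\tilde\ell\le\sum_{k>j+1}m_k^2+o(1)$. Mirsky's theorem and \eqref{eq:track} give $\ell\ge\sum_{k>j}m_k^2-o(\mu^2)$. Again $\ell-\tilde\ell\to\infty$.

\emph{Case 3: $t\ge t_r$.} Take $j=r$, so that $PH=0$, and let $r<i\le2r$. By \eqref{eq:conseq}, $|h_{ii}|\le C\Lambda_r$. Whenever $w_i\le s_0$,
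\[
\frac d{dt}\log\frac{w_i}{s_0}=Lw_i^{1-2/L}h_{ii}+L\big(s_0^{2-2/L}-w_i^{2-2/L}\big)\ge-C\Lambda_r .
\]
At $t_r$ the ratio $w_i/s_0$ tends to $\mathsf b_*^p=\sqrt{\theta_L}$. By (H3), $w_i\ge(\sqrt{\theta_L}-o(1))s_0$ for all $t\ge t_r$. Thus $\ell\ge(\theta_Lr-o(1))s_0^2$ by Mirsky's theorem, while $\tilde\ell=o(s_0^2)$.

In all three cases \eqref{eq:diff} is eventually positive, uniformly in $t$.

\paragraph{Proof of (c).} Now $n>\theta_Lr$ and $\kappa$ is bounded. Keep $j=r$ and write
\[
\ell=F+\tfrac12\|X^{(r)}-\Pi H\Pi\|_F^2 .
\]
Here $2F$ is the squared norm of the entries of $X-H$, in the basis $(z_i)$, that lie outside the block of $\Pi$. In particular $2F\ge\sum_{i\le r}\rho_i^2$, and the flow gives $\dot\ell\le-2w_r^{2-2/L}F$.

On $[t_r,3\chi_LT_r]$, each $w_i$ with $r<i\le2r$ equals $\sqrt{\theta_L}+o(1)$, because $|\dot w_i|\le C(\Lambda_r+1)$ while $w_i\le1$. By (H2) and \eqref{eq:conseq}, $\|\Pi H\Pi\|^2\le C\Delta_r^2\le o(1)F$. Therefore $\ell\le2F+\theta_Lr+o(1)$.

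By (b), $w_r\ge m_r/2$ for $t\ge2\chi_LT_r$. Since $\ell\le\ell(0)\le Cm_r^2$, we conclude that
\[
\ell(3\chi_LT_r)\le\theta_Lr+o(1)+Cm_r^2\exp\big(-c\,m_r^{1-2/L}\big)=\theta_Lr+o(1).
\]
As $s_0(3\chi_LT_r)\to1$, the quantity \eqref{eq:diff} is eventually negative at this time. \qed

\subsection{Auxiliary Results}
Throughout this subsection, $L\ge3$ and $\epsilon=1$.

\begin{lemma}\label{lem:scalar}
Let $m_k\ge1$ and $0<\zeta\le1/2$.
\begin{enumerate}
\item[(a)] $\min\{\zeta m_k,\,(1-(1-\zeta)t/T_k)_+^{-p/q}\}\le s_k(t)\le\min\{m_k,\,(1-t/T_k)_+^{-p/q}\}$.
\item[(b)] There is $C=C(L)$ such that, if $m_k\ge\zeta^{-C}$ and $t\ge(1+3\zeta)T_k$, then $m_k-s_k\le s_0/m_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $s_k$ is nondecreasing and at most $m_k$, and $\frac d{dt}s_k^{-q/p}=-2q(m_k-s_k)$. This gives (a). In particular, $s_k\ge\zeta m_k$ from time $(1+2\zeta)T_k$ on. For $t\ge(1+3\zeta)T_k$, at least $\zeta t/3$ has elapsed since then. Hence $m_k-s_k\le m_k\exp(-\zeta^3m_k^{2-2/L}t)$. Part (b) follows, since $s_0\ge e^{-Lt}$, $t\ge1/(2qm_k)$ and $1-2/L\ge1/3$.
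\end{proof}

\begin{lemma}\label{lem:tangent}
Let $1\le\bar a\le\alpha\le p\bar a/q$ and $f(a)=(\alpha-a)a^p$. For $w\ge-1$ and $a=|w|^{1/p}$, put
\[
G=f(\bar a)+f'(\bar a)(a-\bar a)-(\alpha-a)w .
\]
Then $G\ge0$. Moreover, $G\ge a^{p+1}/2$ if $a\ge C\bar a$, where $C=C(L)$.
\end{lemma}
\begin{proof}
If $w<0$, then $a\le1\le\alpha$. So $(\alpha-a)w\le f(a)$ in all cases, and it suffices to show that $f$ lies below its tangent at $\bar a$.

We have $f''(a)=pa^{p-2}(q\alpha-(p+1)a)$. Thus $f$ is convex on $[0,a_c]$ and concave on $[a_c,\infty)$, where $a_c=q\alpha/(p+1)<\bar a$. By concavity, the tangent dominates $f$ on $[a_c,\infty)$. Its value at $0$ is $\bar a^p(p\bar a-q\alpha)\ge0=f(0)$. By convexity, it also dominates $f$ on $[0,a_c]$. The last claim follows from $\alpha\le C\bar a$, $f(\bar a)\ge0$ and $|f'(\bar a)|\le C\bar a^p$.
\end{proof}

\begin{lemma}\label{lem:kyfan}
For $0\le j\le r$, the function $\Delta_j=\sum_{i\le j}(m_i-h_{ii})$ is nonnegative and nonincreasing. Moreover, for $1\le i\le r$,
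\[
\int_t^\infty a_i^q\rho_i^2\,dt'\le\Delta_{i-1}(t)+\Delta_i(t).
\]
\end{lemma}
\begin{proof}
Nonnegativity is Ky Fan's inequality. If $w_i=w_l$ on an interval and $i\ne l$, then $z_l^\top\dot Xz_i=0$ there, so $h_{il}=0$. Such pairs can be omitted. Between relabellings, \eqref{eq:dyn}, the antisymmetry of $R$, and \eqref{eq:R} give
\[
-\dot\Delta_j=2\sum_{i\le j<l}R_{il}h_{il}^2\ge\sum_{i\le j<l}\max(a_i,a_l)^qh_{il}^2 .
\]
Just after several branches meet, they are ordered by decreasing $\dot w_i$, hence by decreasing $h_{ii}$. So relabelling can only decrease $\Delta_j$. For the integral, use the displayed inequality with $j=i$ for the terms of $\rho_i^2$ with $l>i$, and with $j=i-1$ for those with $l<i$.
\end{proof}

\begin{lemma}\label{lem:model}
Let $B(\tau)$ solve $B'=\cF_B[e_1e_1^\top]$ with $B(0)=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Write its eigenvalues as $\mathsf a^p$ and $-\mathsf b^p$, and let $(\cos\psi,\sin\psi)$ be the eigenvector for $\mathsf a^p$. The solution exists on $[0,\tau_*)$, where $\tau_*=\chi_L/(2q)$. On this interval, $\sin^2\psi>0$ and $\mathsf a^{-q}\ge1-2q\tau$. As $\tau\uparrow\tau_*$,
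\[
\mathsf a\to\infty,\qquad\sin\psi\to0,\qquad\mathsf b\to\mathsf b_*=\chi_L^{-1/q}.
\]
\end{lemma}
\begin{proof}
Put $x=\mathsf a^{-q}$ and $y=\mathsf b^{-q}$. The computation behind \eqref{eq:dyn} gives
\[
x'=-2q\cos^2\psi,\qquad y'=2q\sin^2\psi,\qquad(|B|^{1/p})'=e_1e_1^\top B+Be_1e_1^\top .
\]
Hence $y-x=2q\tau$ and $x\ge1-2q\tau$. Since $\psi(0)=\pi/4$, we have $\mathsf a>1>\mathsf b$ for $\tau>0$. The $(2,2)$ entry of $|B|^{1/p}$ is conserved, so $\mathsf a\sin^2\psi+\mathsf b\cos^2\psi=1$. That is,
\[
\cos^2\psi=\frac{\mathsf a-1}{\mathsf a-\mathsf b},\qquad\sin^2\psi=\frac{1-\mathsf b}{\mathsf a-\mathsf b}.
\]
As $\cos^2\psi\ge1-1/\mathsf a$, the variable $x$ reaches $0$ at a finite time $\tau_*$. There $\sin\psi\to0$ and $y\to2q\tau_*>1$.

The formulas above also give $x'/(x^{-1/q}-1)=y'/(y^{-1/q}-1)$. So
\[
\mathrm{p.v.}\int_x^y\frac{du}{u^{-1/q}-1}
\]
is constant for $\tau>0$. It tends to $0$ as $\tau\downarrow0$, because $(y-1)/(1-x)\to1$. Letting $\tau\uparrow\tau_*$ shows that $2q\tau_*$ solves \eqref{eq:chi}. The integral in \eqref{eq:chi} is strictly decreasing in its upper limit on $(1,\infty)$, so this solution is unique.
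\end{proof}

\end{document}
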